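# A sequential testing approach to permutation-based association testing with minimax excess

Claude

*Autonomous unpublished manuscript*

This report determines how close one sequential permutation test can come to the smallest possible expected number of permutations, simultaneously for all values of the unknown p-value. It sharpens the Theorem of Hecker, Ruczinski, Coull and Lange [1], whose test is optimal to first order at each fixed p-value. We compute the smallest worst-case excess over the pointwise minimum through its constant term, construct a test that attains it, and show that the test in [1] does not.

Each random permutation yields one binary observation, namely whether the permuted statistic reaches the observed one. The success probability is the exact permutation p-value $\theta$. In genome-wide studies, $\theta$ is compared with a level such as $5\cdot10^{-8}$, and lower-order terms in the run time amount to billions of permutations. We therefore make the expansion uniform in the significance level and in the width of the indifference zone.

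## Setting

Under $\mathbf P_\theta$, $\theta\in[0,1]$, let $x_1,x_2,\dots$ be independent Bernoulli($\theta$) variables, with $X_n=x_1+\dots+x_n$ and $\mathcal F_n=\sigma(x_1,\dots,x_n)$. For $0<p_1<p_2<1$ and $d=p_2-p_1$, the hypotheses are
$$H_1:\ \theta\le p_1,\qquad\qquad H_2:\ \theta\ge p_2 .$$

A decision test $(N,\delta)$ consists of a stopping time, almost surely finite for every $\theta$, and an $\mathcal F_N$-measurable $\delta\in\{1,2\}$. Let $K$ be the class of tests with $\mathbf P_\theta[\delta=2]\le\alpha_1$ for $\theta\le p_1$ and $\mathbf P_\theta[\delta=1]\le\alpha_2$ for $\theta\ge p_2$. The *excess* of a test is $\mathbf E_\theta[N]-n^*(\theta)$, where
$$n^*(\theta):=\inf_{(N',\delta')\in K}\mathbf E_\theta[N'].$$

Put $L_i=|\log\alpha_i|$ and $L=L_1+L_2$. We fix an arbitrary $M>1$ and assume
$$\frac1M\le\frac{L_1}{L_2}\le M,\qquad \frac{p_2(1-p_1)}{p_1(1-p_2)}\le M. \tag{0.1}$$

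Limits refer to $L\to\infty$ and are uniform in all other quantities. Positive constants $c,C$ depend only on $M$, and $a\asymp b$ means $c\le a/b\le C$. In particular, $p_1$ and $d/p_1$ may tend to zero at any speed. Only where $p_1,p_2$ are declared fixed may the estimates depend on them. The setting of [1], with $p_1$, $p_2$ and $\alpha_1/\alpha_2$ fixed, is a special case.

## Sequential testing framework: Earlier work, the test and results

The test in [1] builds on Pavlov [2] and Tartakovsky [3] and satisfies $\mathbf E_\theta[N]/n^*(\theta)\to1$ for each $\theta$. For fixed hypotheses, Lorden [4] proved that likelihood ratio tests have excess $O(\log L)$ uniformly in $\theta$. For open-ended tests against a compact interval of alternatives away from the null, Pollak [5] found the minimax Kullback–Leibler information at stopping up to $O(1)$, and Fellouris and Tartakovsky [6] found it up to $o(1)$. Lorden also obtained third-order Bayes tests for a fixed prior, see [7]. For alternatives approaching the null there are first-order results of Lai [8] and Orabona [9].

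The closest works are [4] and [6]. To our knowledge, neither the smallest worst-case excess nor the attainable excess functions on all of $[0,1]$ were known.

Let $\rho(\theta,u)=\theta\log\frac\theta u+(1-\theta)\log\frac{1-\theta}{1-u}$, with $0\log 0=0$, and
$$v(\theta)=\theta(1-\theta),\qquad \rho_i(\theta)=\rho(\theta,p_i),\qquad \ell_i(\theta)=\rho_i'(\theta)=\log\frac{\theta(1-p_i)}{p_i(1-\theta)},$$
$$Z^i_n(u)=X_n\log\frac u{p_i}+(n-X_n)\log\frac{1-u}{1-p_i}.$$

Let $\theta^*\in(p_1,p_2)$ solve $L_1/\rho_1(\theta^*)=L_2/\rho_2(\theta^*)$, and put $I=d^2/v(\theta^*)$. By Lemma 1, $I\asymp\rho_i(\theta^*)$, so $1/I$ is the natural unit for counting permutations. With $\lambda=(\log L)^2$, define
$$\Theta_1=[\theta^*,\min(1,\theta^*+\lambda d)],\qquad \Theta_2=[\max(0,\theta^*-\lambda d),\theta^*],\qquad \mu(\mathrm d\theta)=\frac{\mathrm d\theta}{\sqrt{Iv(\theta)}} .$$

A *profile* is a function $r:[0,1]\to[0,\lambda/I]$ with $I|r(\theta)-r(u)|\le\lambda\,\mu([\theta,u])$ for $\theta<u$. It specifies the excess one is willing to accept. Set
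$$k_i(\theta)=\sqrt{\frac{L_i}{2\pi e\,\rho_i(\theta)v(\theta)}}\;e^{-\rho_i(\theta)r(\theta)},\qquad W_i(r)=\int_{\Theta_i}k_i(\theta)\,\mathrm d\theta,$$
and let $w_i=k_i/W_i(r)$ on $\Theta_i$ and $w_i=0$ elsewhere. Our test combines a mixture rule with finitely many additional boundaries, which we call guards.

**The mixture rule.** Let $1-b^i_n(\theta)$ be the total variation distance between the binomial laws with parameters $(n,\theta)$ and $(n,p_i)$. Following Lorden [10], put
$$\gamma_i(\theta)=\frac1{\rho_i(\theta)}\exp\Big(-\sum_{n\ge1}\frac{b^i_n(\theta)}n\Big).$$
Define
$$\tau_i(B)=\min\Big\{n\ge1\ \Big|\ \log\int_{\Theta_i}e^{Z^i_n(u)}\,\frac{w_i(u)}{\gamma_i(u)}\,\mathrm du>B\Big\}.$$
Let $B_i$ be the least $B$ with $\mathbf P_{p_i}[\tau_i(B)<\infty]\le\alpha_i(1-1/\log L)$. It exists for $L\geq3$, because this probability is right-continuous in $B$ and decreases from 1 to 0.

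**The guards.** Put $\Delta=e^{-\sqrt{\log L}}$, $Q=\lceil\Delta^{-1/2}\rceil$, $q_0=\lceil1/d\rceil$ and $s_i(\theta)=\theta-\rho_i(\theta)/\ell_i(\theta)$. Call $\theta\in\Theta_i$ *regular* if

- it has distance at least $\Delta d$ from both ends of $\Theta_i$, and
- $q\,q_0s_i(\theta)$ has distance at least $\Delta$ from the integers for $q=1,\dots,Q$.

Let $\mathcal E$ consist of the other points of $\Theta_1\cup\Theta_2$.

With $J=\lceil\sqrt{L/I}\,\rceil$, cover $[0,1]$ by the cells $[\sin^2\frac{\pi(j-1)}{2J},\sin^2\frac{\pi j}{2J}]$, $1\le j\le J$, with centres $\sin^2\frac{\pi(j-1/2)}{2J}$. Let $U$ be the set of centres of cells meeting $\mathcal E$. Let $V\supset U$ be the set of centres of cells meeting $[\theta^*-L^2d,\theta^*+L^2d]$. Put $g(u)=\log(2|U|\log L)$ on $U$ and $g(u)=\log(2|V|\log L)$ on $V\setminus U$. Define
$$\tau_1'=\min\{n\mid Z^1_n(u)>L_1+g(u)\text{ for some }u\in V,\ u>p_1\},$$
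$$\tau_2'=\min\{n\mid Z^2_n(u)>L_2+g(u)\text{ for some }u\in V,\ u<p_2\}.$$

With $N_i=\min(\tau_i(B_i),\tau_i')$, the test belonging to $r$ is
$$(N,\delta)=\begin{cases}(N_1,2)&\text{if }N_1\le N_2,\\ (N_2,1)&\text{otherwise.}\end{cases}$$

**Theorem.** *Assume (0.1), and let $r$ be a profile.*

*1.) For all $L\ge3$, the test $(N,\delta)$ belongs to $K$.*

*2.) If $\max_iW_i(r)\le1+o(1)$, then, uniformly in $\theta\in[0,1]$,*
$$\mathbf E_\theta[N]\le n^*(\theta)+r(\theta)+o(1/I).$$

*3.) For every $(N',\delta')\in K$ and $i\in\{1,2\}$, there is a $\theta\in\Theta_i$ with*
$$\mathbf E_\theta[N']\ge n^*(\theta)+r(\theta)+\frac{\log W_i(r)-o(1)}{\rho_i(\theta)} .$$

*4.) The minimax excess is*
$$\inf_{K}\ \sup_{\theta\in[0,1]}\big(\mathbf E_\theta[N']-n^*(\theta)\big)=\max(R_1,R_2)+o(1/I),$$
*where*
$$R_i=\frac1{\rho_i(\theta^*)}\left[\frac12\log L_i-\log\log L_i+\frac12\log\frac{2\rho_i(\theta^*)}{\pi e\,v(\theta^*)\,\ell_i(\theta^*)^2}\right].$$
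*It is attained, up to $o(1/I)$, by $(N,\delta)$ with $r\equiv\max(R_1,R_2)$.*

*5.) Let $p_1,p_2$ be fixed. Then*
$$\inf_K\ \sup_{\theta\in[0,1]}\frac{\mathbf E_\theta[N']}{n^*(\theta)}=1+\max(\varepsilon_1,\varepsilon_2)+o(1/L),\qquad \varepsilon_i=\frac1{L_i}\log\int_{\Theta_i}\sqrt{\frac{L_i}{2\pi e\,\rho_i v}}\;\mathrm d\theta .$$
*Moreover, the worst-case excess of the test in [1] is at least $\max_i\frac{\log L}{2\rho_i(\theta^*)}-O(1)$. It therefore exceeds the minimax excess by an amount tending to infinity.*

**Remark 1.** For fixed $p_1,p_2$ and large $L$, we have $\Theta_1\cup\Theta_2=[0,1]$. Parts 2.) and 3.) then give a complete characterization for profiles. Some test has excess at most $r+o(1)$ on all of $[0,1]$ if and only if $\limsup\max_iW_i(r)\le1$. Together with Lemma 4(d), the Theorem also yields all three conclusions of [1] for our test, uniformly in $\theta$.

**Remark 2.** Part 4.) gives the best constant in a uniform bound of the type in [4], followed by two more terms. The negative term $-\log\log\log(1/\alpha_i)$ appears because the optimal weight concentrates within distance $O(d/\log L)$ of $\theta^*$. For $p_1=5\cdot10^{-8}$, $d=10^{-8}$ and $\alpha_1=\alpha_2$, the factor $1/\rho_i(\theta^*)$ is about $4.4\cdot10^9$. The error control is exact, but we make no claim about the numerical accuracy of the expansion at a given error level.

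## Proof of the Theorem

Several ideas are borrowed. The expansion of a mixture rule in Lemma 5 goes back to Pollak and Siegmund [11], and its overshoot part follows the principle of nonlinear renewal theory [12]. Choosing the mixing density to equalize such an expansion is the idea of [6]. Comparing an arbitrary test with an ensemble of one-sided likelihood ratio tests is Lorden's approach [4, 10]. The guards resemble the point masses that Xie and Barron [13] add to Jeffreys' prior. The usual renewal theorems do not suffice here, since the hypotheses may move and the log-likelihood ratio is arithmetic for a dense set of $\theta$. Lemma 3 replaces them.

Exchanging successes and failures exchanges the hypotheses and preserves all definitions. We therefore treat $i=1$ and drop this index. The symbols $\rho,\ell,s,v,\gamma,r,Z_n$ without argument are evaluated at the true $\theta$. Put
$$\nu=v(\theta^*),\qquad\omega=d/\nu,\qquad D_n=X_n-n\theta,\qquad\bar n=L_1/\rho,$$
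so that $I=\omega d=\omega^2\nu$.

Except in part 1.), $L$ is large. A quantity is *negligible* if it is $O(e^{-L^c})$. Note that $\lambda^C\Delta^c\to0$ and $\Delta=L^{o(1)}$. We use the identities
$$Z^i_n(u)=n[\rho_i(\theta)-\rho(\theta,u)]+\ell_i(u)D_n,\qquad Z_n=\ell\,(X_n-ns). \tag{0.2}$$
For a stopping time $T$ and $A\in\mathcal F_T$ with $A\subset\{T<\infty\}$, a change of measure gives
$$\mathbf E_\theta\big[e^{-Z^i_T(\theta)};A\big]\le\mathbf P_{p_i}[A],\quad\text{with equality for }0<\theta<1. \tag{0.3}$$
For $u>p_1$, $Z_n(u)$ is nondecreasing in each observation. Passage times built from such statistics are thus stochastically decreasing in the true parameter. We refer to this as *monotonicity*.

**Lemma 1.** *We have $\omega\le C$ and $|\theta^*-p_i|\asymp d$. On $[p_1,p_2]$, we have $v\asymp\nu$, $\rho_i\asymp(\theta-p_i)^2/\nu$ and $|\ell_i|\asymp|\theta-p_i|/\nu$. For $\theta\ge\theta^*-\Delta d$ and $z=(\theta-p_1)/d$,*
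$$czI\le\rho\le Cz^2I,\qquad\omega^2v\le C\rho,\qquad v\ell^2\le Cz^2I. \tag{0.4}$$
*The centre $u$ of a cell containing such a $\theta$ satisfies $\rho(\theta,u)\le\pi^2I/L$ and $|u-\theta|\le Czd/\sqrt L$, so $u>p_1$. The expected time for $Z_n(u)$ to exceed $y\ge0$ is at most*
$$(1+C/L)\,\frac{y+\log(1+Cz)}{\rho}. \tag{0.5}$$
*For regular $\theta\in\Theta_1$, the ratios $v/\nu$, $\rho/I$, $\ell/\omega$ are $L^{o(1)}$, and $\ell\le\min(\lambda,\omega/\Delta)$.*

*Proof.* The odds ratio in (0.1) is at least $1+d/v(p_1)$, and $\log v$ is 1-Lipschitz in the log-odds. Hence $v\asymp\nu$ on $[p_1,p_2]$ and $\omega\le C$. Since $\rho_i''=1/v$, the other claims on $[p_1,p_2]$ follow, and they locate $\theta^*$.

Convexity gives $\rho\ge czI$. The upper bound follows from $\rho(\theta,u)\le(\theta-u)^2/v(u)$. Further, $v\le v(p_1)+zd\le Cz\nu$. The inequality $\log x\le(x-1)/\sqrt x$ for $x\ge1$ gives $v\ell^2\le(\theta-p_1)^2/v(p_1)$. This proves (0.4).

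Write $\theta=\sin^2\varphi$ and $u=\sin^2\psi$. Then $|\varphi-\psi|\le\pi/(4J)$ and $\sin2\psi\ge1/J$, so
$$|\theta-u|=|\sin(\varphi-\psi)\sin(\varphi+\psi)|\le\frac\pi{2J}\sin2\psi=\frac\pi J\sqrt{v(u)}.$$
This bounds $\rho(\theta,u)$. With $v(u)\le v+|u-\theta|$, it also gives $|u-\theta|\le\pi\sqrt v/J+\pi^2/J^2\le Czd/\sqrt L$. The walk $Z_n(u)$ has drift at least $\rho(1-C/L)$ and upward step $\log(u/p_1)\le\log(1+Cz)$. Wald's identity gives (0.5).

For $\theta^*\le\theta\le\theta'\le1$, concavity gives
$$v(\theta)\ge\nu\,(\theta'-\theta)/(\theta'-\theta^*). \tag{0.6}$$
So $v\ge\nu\Delta/\lambda$ at regular points, and (0.4) yields $c\omega\le\ell\le C\lambda^{3/2}\Delta^{-1/2}\omega$. Finally, $\theta/p_1\le C\lambda$ and $(1-p_1)/(1-\theta)\le C\lambda/\Delta$, whence $\ell\le\lambda$. $\square$

For $\theta\ge\theta^*$, Bernstein's maximal inequality and (0.4) give
$$\mathbf P_\theta\Big[\max_{n\le m}\omega|D_n|\ge t\Big]\le2\exp\Big(-\frac{ct^2}{m\rho+t}\Big). \tag{0.7}$$
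Thus $G_\theta:=\{\omega|D_n|\le L^{3/5}\text{ for all }n\le2\bar n\}$ fails with negligible probability.

**Lemma 2.** *We have $\mu(\mathcal E)\le\Delta^{1/5}$, $\int_{\mathcal E}w\le\Delta^{1/6}$ and $|\log W|\le\lambda^C$. Further, $g\le C\log L$ on $V$ and $g\le\frac12\log L-\frac16\sqrt{\log L}$ on $U$. On $[\theta^*-\Delta d,\theta^*]\cup\Theta_1$,*
$$\rho r\ge\tfrac12\log L-\log W-C\log\lambda. \tag{0.8}$$

*Proof.* On $\Theta_1\setminus\{1\}$ we have $p_1<s<\theta$ and $s'=\rho/(v\ell^2)\ge c/\lambda^2$. So $q_0s$ ranges over an interval of length at most $C\lambda$, with derivative at least $c/(\lambda^2d)$. For each $q\le Q$, the second regularity condition therefore fails on at most $C\lambda q$ intervals of total length at most $C\lambda^3\Delta d$. Hence $\mathcal E$ consists of at most $C\lambda Q^2$ intervals of total length at most $C\lambda^3\Delta^{1/2}d$.

By (0.6), a set $A\subset[\theta^*,\theta']$ of length $|A|$ has $\mu(A)\le2\sqrt{(\theta'-\theta^*)|A|}/d$. Thus $\mu(\mathcal E)\le C\lambda^2\Delta^{1/4}$ and $\mu(\Theta_1)\le2\lambda$. Each cell has $\mu$-measure $\pi/(J\sqrt I)\asymp L^{-1/2}$. It follows that $|U|\le C\sqrt L\,\Delta^{1/5}$ and $|V|\le CL^{5/2}$, which bounds $g$.

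By (0.4), on the range in (0.8), $\rho r$ changes by at most $C\lambda^3\mu([\theta,u])$ between $\theta$ and $u$. Also
$$k\,\mathrm d\theta=\sqrt{L_1I/(2\pi e\rho)}\;e^{-\rho r}\,\mathrm d\mu,$$
and the square root lies between $c\sqrt L/\lambda$ and $C\sqrt L$. Since $c\le\mu(\Theta_1)\le2\lambda$, this bounds $|\log W|$. Integrate over a subinterval of $\Theta_1$ of $\mu$-measure $\lambda^{-3}$ containing $\max(\theta,\theta^*)$. We obtain $W\ge\lambda^{-C}\sqrt L\,e^{-\rho r}$, which is (0.8). Consequently $w\,\mathrm d\theta\le\lambda^C\mathrm d\mu$, which bounds $\int_{\mathcal E}w$. $\square$

For $y\ge0$, let $T(y)=\min\{n\mid Z_n>y\}$ and $\xi(y)=Z_{T(y)}-y$. Put $\phi(t)=t+e^{-t}-1$.

**Lemma 3.** *On $\Theta_1\setminus\{1\}$, $c/\lambda\le\gamma\le1$. For regular $\theta\in\Theta_1$ there is a number $\kappa\ge0$ such that, uniformly in $y\ge L^{1/8}$,*
$$\mathbf E_\theta[\xi(y)]=\kappa+o(1),\qquad\mathbf E_\theta[e^{-\xi(y)}]=\gamma\,(1+o(1)). \tag{0.9}$$
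*For $y\ge L^{1/7}$ and every stopping time $T\ge0$ with $\mathbf E_\theta[T]<\infty$,*
$$\mathbf E_\theta[\phi(Z_T-y)]\ge\kappa+\log\gamma-o(1). \tag{0.10}$$

*Proof.* The upward step is $a=\log(\theta/p_1)\le\min(\ell,\log(C\lambda))$. Let $H=Z_{T(0)}$. Let $\chi\in[0,a]$ be independent of the walk, with density $\mathbf P_\theta[H>t]/\mathbf E_\theta[H]$.

We use two classical facts, which also hold for arithmetic walks [14, Chapters XI and XII]. First, the renewal process with delay $\chi$ and increments distributed as $H$ has overshoot distributed as $\chi$ at every level. Second,
$$\mathbf P_{p_1}[T(0)=\infty]=e^{-\sum_n\mathbf P_{p_1}[Z_n>0]/n},\qquad\mathbf E_\theta[T(0)]=e^{\sum_n\mathbf P_\theta[Z_n\le0]/n}.$$
Since $b_n=\mathbf P_{p_1}[Z_n>0]+\mathbf P_\theta[Z_n\le0]$, (0.3) and Wald's identity give
$$\mathbf E[e^{-\chi}]=(1-\mathbf E_\theta[e^{-H}])/\mathbf E_\theta[H]=\gamma .$$
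So $e^{-a}\le\gamma\le1$. Put $\kappa=\mathbf E[\chi]$.

Let $\theta$ be regular, and let $h(t)$ be $t$ or $e^{-t}$. Set $F(y)=\mathbf E_\theta[h(\xi(y))]$ for $y\ge0$ and $F(y)=0$ otherwise, so $0\le F\le\lambda$. We show that $F$ has a very short approximate period.

By Dirichlet's approximation theorem and regularity, there are $q\le Q$ and an integer $j$ with $\Delta\le|j-n's|\le1/Q$, where $n'=qq_0$. Put $\eta=\ell(j-n's)$ and $m=\lceil L^{1/10}/I\rceil$. Then $n'/m\le CQL^{-1/10}$. The mean and variance of $Z_{2m}$ are $L^{1/10+o(1)}$. Kolmogorov's inequality thus gives $\mathbf P_\theta[T(y)\le2m]\le L^{-1/10}$ for $y\ge L^{1/9}/2$.

Let $Y=X_{m+n'}-X_m-j$. For $y\ge L^{1/9}$, the Markov property at times $m$ and $m+n'$ gives, up to errors $O(\lambda L^{-1/10})$,
$$F(y)=\mathbf E_\theta\big[F(y-\ell(X_m-ms))\big],\qquad F(y+\eta)=\mathbf E_\theta\big[F(y-\ell(X_m+Y-ms))\big].$$
A unit shift changes the unimodal law of $X_m$ by $\max_k\mathbf P_\theta[X_m=k]\le C/\sqrt{mv}$ in total variation, and $mv\ge L^{1/10-o(1)}$. Moreover, $Y$ is independent of $X_m$, and
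$$\mathbf E_\theta|Y|\le\sqrt{n'v}+n'(\theta-s)+1\le\sqrt{n'v}+CQ\lambda .$$
So the laws of $X_m$ and $X_m+Y$ differ by at most $L^{-1/20+o(1)}$. With $\epsilon=|\eta|\in[\ell\Delta,\lambda\Delta^{1/2}]$, we conclude that
$$|F(y+\epsilon)-F(y)|\le L^{-1/30}\qquad\text{for }y\ge L^{1/9}.$$

As $Z_{T(y)}$ is nondecreasing in $y$, we have $\xi(y)-\epsilon\le\xi(y')\le\xi(y+\epsilon)+\epsilon$ for $y'\in[y,y+\epsilon]$. Since $h$ is monotone and $a/\epsilon\le1/\Delta$, the oscillation of $F$ on $[y-a,y]$ is at most $C(L^{-1/30}/\Delta+\epsilon)=o(1/\lambda)$ for $y\ge L^{1/8}$. The first classical fact says that $\mathbf E[F(y-\chi)]=\mathbf E[h(\chi)]$. This proves (0.9).

Lorden [10] showed that, for any cost $c_0>0$, the quantity $\mathbf P_{p_1}[T<\infty]+c_0\mathbf E_\theta[T]$ is minimized by $\min\{n\ge0\mid e^{Z_n}\ge\rho\gamma/c_0\}$. Now
$$\mathbf E_\theta[\phi(Z_T-y)]=\rho\,\mathbf E_\theta[T]-y+e^y\,\mathbf P_{p_1}[T<\infty]-1. \tag{0.11}$$
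So the minimizer of (0.11) stops when $Z_n\ge y+\log\gamma$. Its overshoot is the left limit of $\xi$ at this level, and (0.9) applies by bounded convergence. The minimum is therefore $\kappa+\log\gamma+o(1)$. $\square$

**Lemma 4.** *(a) For each $(N',\delta')\in K$ there is a stopping time $T$ with $\mathbf P_{p_1}[T<\infty]\le\alpha_1(1+1/\log L)$ and*
$$\mathbf E_\theta[T]\le\mathbf E_\theta[N']+O(e^{-L^c})/I\qquad\text{for all }\theta\ge\theta^*+\Delta d.$$
*(b) For $\theta\ge\theta^*+\Delta d$, $\;n^*(\theta)\ge\bar n-o(1/I)$.*

*(c) For regular $\theta\in\Theta_1$, $\;\rho\,n^*(\theta)=L_1+\kappa+\log\gamma+o(1)$.*

*(d) For $\theta\ge\theta^*$, $\;\bar n-CL^{2/3}/I\le n^*(\theta)\le\bar n+C/I$.*

*Proof.* (a) Let $T=N'$ if $\delta'=2$, and $T=\max(N',\tau')$ otherwise. By Ville's inequality,
$$\mathbf P_{p_1}[\tau'<\infty]\le\alpha_1\sum_{u\in V}e^{-g(u)}\le\alpha_1/\log L, \tag{0.12}$$
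which gives the error bound.

For $\theta\in[\theta^*,p_2]$ and its cell centre $u$, Lemma 1 and (0.2) give $Z_n(u)\ge n\rho(1-C/L)-C\omega|D_n|$. Hence $\tau'\le\bar n(1+L^{-1/4})$ on $G_\theta$. By (0.7), also $\mathbf P_\theta[\tau'>n]\le2e^{-cn\rho}$ for $n\rho\ge CL$. Thus $\mathbf E_\theta[(I\tau')^2]\le CL^2$, and monotonicity extends this to all $\theta\ge\theta^*$.

By the Cauchy–Schwarz inequality, it remains to show that $\mathbf P_\theta[\delta'=1,\,N'<\tau']$ is negligible. For $\theta\ge p_2$ it is at most $\alpha_2$. For $\theta^*+\Delta d\le\theta<p_2$, we have $\rho\ge\rho_1(\theta^*)(1+c\Delta)$ and so $\bar n\rho_2(\theta)\le L_2/(1+c\Delta)$. Therefore, on $G_\theta$,
$$Z^2_n(\theta)\le L_2-\sqrt L\qquad\text{for }n\le\bar n(1+L^{-1/4}). \tag{0.13}$$
By (0.3), the probability in question is at most $e^{-\sqrt L}+\mathbf P_\theta[G_\theta^c]$.

(b) If $\mathbf E_\theta[T]<\infty$, Jensen's inequality gives $\rho\,\mathbf E_\theta[T]\ge-\log\mathbf E_\theta[e^{-Z_T}]\ge L_1-1/\log L$. Now use (a).

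(c) The lower bound follows from (a), (0.10) and (0.11) with $y=L_1$.

For the upper bound, suppose $\mathbf P_{p_1}[T(y)<\infty]<\alpha_1$. Stop at $\min(T(y),m)$, and decide for $H_2$ exactly if $T(y)\le m$ or $X_m>m(p_1+p_2)/2$. By monotonicity, this test is in $K$ for large $m$. Hence $\rho\,n^*(\theta)\le y+\mathbf E_\theta[\xi(y)]$. By (0.3) and (0.9), $\mathbf P_{p_1}[T(y)<\infty]=e^{-y}\gamma(1+o(1))$, so we may take $y=L_1+\log\gamma+o(1)$.

(d) The same test with $y=L_1+1$ gives the upper bound, because $\xi(y)\le\log(1+Cz)$ and $\rho\ge czI$. By (b), the lower bound is needed only for $\theta<\theta^*+\Delta d$. There $\bar n\rho_i(\theta)\le L_i$ for both $i$. On $G_\theta$ we thus have $Z^i_n(\theta)\le L_i-cL^{2/3}$ for $n\le\bar n(1-L^{-1/3})$. By (0.3), applied to each decision, a test in $K$ stops by this time with negligible probability. $\square$

**Lemma 5.** *Let $\theta\in\Theta_1$ be regular and $t_0=dL^{-3/8}$. Let $f\ge0$ vanish outside $\Theta_1\cup\Theta_2$ and satisfy*
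$$\textstyle\int f\le C\lambda,\qquad|\log(d\cdot f(\theta))|\le\lambda^C,\qquad f(u)=f(\theta)(1+o(1))\ \text{ for }|u-\theta|\le t_0. \tag{0.14}$$
*Put $S_n=\log\int e^{Z_n(u)}f(u)\,\mathrm du$ and $\tau=\tau(B)=\min\{n\ge1\mid S_n>B\}$, where $|B-L_1|\le L^{3/4}$.*

*(a) The event $G=G_\theta\cap\{S_n-Z_n\le L^{1/5}\text{ for all }n\}$ fails with negligible probability. On $G$, $|\rho\tau-B|\le2L^{2/3}$. Moreover, $\mathbf E_\theta[(\rho\tau)^4]\le CL^4$.*

*(b) $\mathbf E_\theta[Z_\tau-S_\tau]=\frac12\log\frac{L_1}{2\pi e\rho v}-\log f(\theta)+o(1)$.*

*(c) $\mathbf E_\theta[S_\tau-B]=\kappa+o(1)$ and $\mathbf E_\theta[e^{B-S_\tau}]=\gamma(1+o(1))$.*

*(d) The function $f=w/\gamma$ satisfies (0.14). For it, the right side of (b) equals $\rho r+\log W+\log\gamma+o(1)$.*

*Proof.* (a) The process $e^{S_n-Z_n}$ is a nonnegative $\mathbf P_\theta$-martingale with mean $\int f$. Ville's inequality gives the first claim.

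For $|t|\le t_0$, (0.2) yields
$$Z_n(\theta+t)-Z_n=\frac{tD_n}v\big(1+O(t_0/v)\big)-\frac{nt^2}{2v}\big(1+O(t_0/v)\big), \tag{0.15}$$
where $t_0/v=\omega L^{-3/8+o(1)}$.

Work on $G$ with $\bar n/2\le n\le2\bar n$. Then $nt_0^2/v=L^{1/4+o(1)}$ and $t_0|D_n|/v\le L^{9/40+o(1)}$. So the error terms in (0.15) are $o(1)$, and the left side is at most $-L^{1/5}$ at $t=\pm t_0$. By concavity, this bound holds for all $|t|\ge t_0$. By (0.14), that range carries a negligible fraction of the integral defining $S_n$. Gaussian integration over $|t|\le t_0$ gives
$$Z_n-S_n=\frac12\log\frac n{2\pi v}-\log f(\theta)-\frac{D_n^2}{2nv}+o(1). \tag{0.16}$$
It also follows that the mean $\hat\theta_n$ of the density $e^{Z_n(u)-S_n}f(u)$ satisfies $|\hat\theta_n-\theta|\le2t_0$.

The right side of (0.16) is at most $L^{1/5+o(1)}$ in absolute value. So on $G$ we have $|S_n-n\rho|\le L^{2/3}$ for these $n$, and $S_n\le n\rho+L^{2/3}$ for smaller $n$. This locates $\tau(B)$ as claimed, even for $|B-L_1|\le2L^{3/4}$.

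On every sample path, (0.14) and (0.15) give $S_n\ge n\rho/2-2\ell|D_n|-\lambda^C$. For $n\rho\ge12L$, the event $\tau>n$ thus implies $\omega|D_n|\ge\Delta n\rho/8$. By (0.7), this has probability at most $2e^{-c\Delta^2n\rho}$, and the moment bound follows.

(b) By (0.7), $\mathbf P_\theta[\omega|D_\tau|>t]\le\mathbf P_\theta[\rho\tau>t]+2e^{-ct}$. Hence $\mathbf E_\theta[(\omega D_\tau)^4]\le CL^4$. With $p(u,x)=u^x(1-u)^{1-x}$,
$$S_{n+1}-S_n=\log\frac{p(\hat\theta_n,x_{n+1})}{p(p_1,x_{n+1})}\le\log(C\lambda), \tag{0.17}$$
by the condition on the support of $f$. So $0<S_\tau-B\le\lambda$.

Consequently, $G^c$ contributes negligibly to the expectations of $\rho\tau$, $Z_\tau-S_\tau$ and $D_\tau^2/(\bar nv)$. On $G$, $\tau=\bar n(1+o(1))$. Wald's second identity $\mathbf E_\theta[D_\tau^2]=v\,\mathbf E_\theta[\tau]$ then gives $\mathbf E_\theta[D_\tau^2/(2\tau v);G]=\frac12+o(1)$. Taking expectations in (0.16) proves (b).

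(c) Let $\sigma=\tau(B-L^{1/6})$ and $y=B-S_\sigma\in[L^{1/6}-\lambda,L^{1/6}]$. The walk $Z'_j=Z_{\sigma+j}-Z_\sigma$ is a copy of $Z$, independent of $\mathcal F_\sigma$. Denote its passage times and overshoots by $T'$ and $\xi'$.

Let $\tilde\theta_n=\hat\theta_n$ if $|\hat\theta_n-\theta|\le2t_0$, and $\tilde\theta_n=\theta$ otherwise. The martingale
$$\Lambda_j=\prod_{n=\sigma}^{\sigma+j-1}\frac{p(\tilde\theta_n,x_{n+1})}{p(\theta,x_{n+1})}$$
has mean 1 and second moment at most $(1+4t_0^2/v)^j$. For $j\le m:=L^{1/5}/\rho$, this is at most $1+L^{-1/2}$. By Kolmogorov's inequality, $\max_{j\le m}|\log\Lambda_j|\le\epsilon:=2L^{-1/8}$, except with probability $L^{-1/4}$.

On $G$, (0.17) shows that $\log\Lambda_j=S_{\sigma+j}-S_\sigma-Z'_j$ for $j\le m$. By Markov's inequality, $T'(y+\epsilon)\le m$, except with probability $CL^{-1/30}$. When all these events occur,
$$T'(y-\epsilon)\le\tau-\sigma\le T'(y+\epsilon).$$
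At a passage time each process equals its running maximum. Comparing the running maxima gives
$$\xi'(y-\epsilon)-2\epsilon\le S_\tau-B\le\xi'(y+\epsilon)+2\epsilon .$$
All three quantities are always $O(\lambda)$. Now (c) follows from (0.9) and $\gamma\ge c/\lambda$.

(d) The first two conditions in (0.14) follow from Lemmas 1–3. For $|u-\theta|\le t_0$, the interval between $\theta$ and $u$ has $\mu$-measure at most $L^{-3/8+o(1)}$. Hence $\log v$, $\log\rho$ and $\rho r$ change by $o(1)$ on it.

It remains to treat the series in $\gamma$. Put $\zeta=t_0/\sqrt{Iv}=o(1)$. Pinsker's inequality gives $|b_n(u)-b_n(\theta)|\le\zeta\sqrt{nI}$. Also, $b_n$ is at most the sum of the error probabilities of the test comparing $X_n/n$ with $(p_1+\theta^*)/2$. By monotonicity and Chebyshev's inequality, $b_n\le C/(nI)$ on $\Theta_1$. Splitting the sum at $n=1/(\zeta I)$ gives
$$\sum_n|b_n(u)-b_n(\theta)|/n\le C\sqrt\zeta=o(1).$$
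The last assertion follows from the definition of $w$. $\square$

*Proof of the Theorem.* Part 2.) comes first. By symmetry, let $\theta\ge\theta^*$.

*Regular points.* Take $f=w/\gamma$. For $|B-L_1|\le1$,
$$\mathbf P_{p_1}[\tau<\infty]=\int f(u)\,\mathbf E_u[e^{-S_\tau};\tau<\infty]\,\mathrm du=e^{-B}(1+o(1)).$$
Here Lemma 5(c) is applied at regular $u$, and $\mathcal E$ contributes at most $Ce^{-B}\lambda\Delta^{1/6}$. Hence $B_1=L_1+o(1)$. Wald's identity, Lemma 5 and Lemma 4(c) now give
$$\rho\,\mathbf E_\theta[N]\le\mathbf E_\theta[Z_{\tau(B_1)}]=L_1+\kappa+\log\gamma+\rho r+\log W+o(1)\le\rho\,(n^*(\theta)+r)+o(1).$$

*Points of $\mathcal E$ with $\theta\ge\theta^*+\Delta d$.* Let $u\in U$ be the cell centre and $g=g(u)$. Since $W\le2$, Lemma 2 gives
$$\rho r\ge g+\tfrac17\sqrt{\log L}. \tag{0.18}$$
By (0.5), $\mathbf E_\theta[N]\le\bar n+(g+C\log\lambda)/\rho\le\bar n+r$. Apply Lemma 4(b).

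*Points with $\theta^*\le\theta<\theta^*+\Delta d$.* Here $\rho_1,\rho_2\asymp I$, the centre $u\in U$ serves as a guard on both sides, and (0.18) holds for both indices. Choose $(N',\delta')\in K$ with $\mathbf E_\theta[N']\le n^*(\theta)+1/I\le CL/I$. Put $A_1=\{\delta'=2\}$ and $A_2=\{\delta'=1\}$.

On $A_i$, continue after $N'$ until $Z^i_n(u)>L_i+g$. Our test has stopped by then, so (0.5) gives
$$\mathbf E_\theta[N]\le\mathbf E_\theta[N']+\sum_{i=1}^2\frac{1+C/L}{\rho_i}\,\mathbf E_\theta\big[g+C+(L_i-Z^i_{N'}(u))^+;A_i\big].$$
From $t^+\le e^t$ and (0.3), $\mathbf E_\theta[(L_i-Z^i_{N'}(\theta))^+;A_i]\le1$. Lemma 1 gives $|\ell_i(u)-\ell_i(\theta)|\le C\omega/\sqrt L$. By (0.2) and Wald's second identity,
$$\mathbf E_\theta|Z^i_{N'}(\theta)-Z^i_{N'}(u)|\le\frac{\pi^2I}L\,\mathbf E_\theta[N']+\frac{C\omega}{\sqrt L}\sqrt{v\,\mathbf E_\theta[N']}\le C .$$
Therefore $\mathbf E_\theta[N]\le n^*(\theta)+\max_i(g/\rho_i)+C/I\le n^*(\theta)+r$, by (0.18).

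*Points with $\theta>\theta^*+\lambda d$.* Here $\rho\ge c\lambda I$. If $\theta\le\theta^*+L^2d$, the cell centre lies in $V$, and (0.5) gives
$$\mathbf E_\theta[N]\le\mathbf E_\theta[\tau']\le\bar n+C(\log L)/\rho=\bar n+o(1/I).$$
Apply Lemma 4(b). For larger $\theta$, monotonicity gives $\mathbf E_\theta[\tau']\le C/(LI)=o(1/I)$. This completes 2.).

1.) Since $s(\theta^*)<\theta^*$, the walks $Z_n(u)$ with $u$ slightly above $\theta^*$ have uniformly positive drift under each $\theta\ge\theta^*$. So $N_1<\infty$ almost surely for these $\theta$, and by symmetry $N<\infty$ almost surely for all $\theta$. For $\theta\le p_1$, monotonicity, the choice of $B_1$ and (0.12) give
$$\mathbf P_\theta[\delta=2]\le\mathbf P_{p_1}[N_1<\infty]\le\alpha_1 .$$
The other error probability is bounded in the same way.

3.) Take $f=w/\gamma$, $\sigma=\tau(L_1-L^{3/4})$, and $T$ from Lemma 4(a). For regular $\theta$, Lemma 5(a) shows that $Z_n\le L_1-L^{3/4}/2$ for $n\le\sigma$ on $G$. By (0.3), $\mathbf P_\theta[T<\sigma]$ is negligible.

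Replace $T$ by $\max(T,\sigma)$. This does not increase $\mathbf P_{p_1}[T<\infty]$. By the Cauchy–Schwarz inequality, we still have $\rho\,\mathbf E_\theta[T]\le\rho\,\mathbf E_\theta[N']+o(1)$ at all regular points. Define
$$\beta(\theta)=\frac1{\alpha_1\gamma(\theta)}\,\mathbf E_{p_1}\big[e^{Z_\sigma(\theta)-S_\sigma};T<\infty\big].$$
By Fubini's theorem and the definition of $S_\sigma$,
$$\int w\beta\,\mathrm d\theta=\mathbf P_{p_1}[T<\infty]/\alpha_1\le1+1/\log L .$$
The regular points have $w$-mass $1-o(1)$, so one of them satisfies $\beta(\theta)\le1+o(1)$.

Fix this $\theta$. We may assume $\mathbf E_\theta[N']<\infty$. Conditionally on $\mathcal F_\sigma$, apply (0.10) to $T-\sigma$ with $y=L_1-S_\sigma-\log\gamma\ge L^{3/4}-\lambda$. A change of measure shows that $\mathbf E_\theta[e^{-(Z_T-Z_\sigma-y)}]=\beta(\theta)$. Hence
$$\rho\,\mathbf E_\theta[T]-\mathbf E_\theta[Z_\sigma-S_\sigma]-L_1+\log\gamma+\beta(\theta)-1\ge\kappa+\log\gamma-o(1).$$
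By Lemma 5(b), (d) and Lemma 4(c), this implies $\rho\,\mathbf E_\theta[T]\ge\rho\,(n^*(\theta)+r)+\log W-o(1)$, as required.

4.) Since $IR_i\asymp\log L$, the constants $R_i$ are profiles. We evaluate $W_1(R_1)$.

On $[\theta^*,\theta^*+d/\sqrt{\log L}\,]$, the functions $\rho,v,\ell$ equal their values at $\theta^*$ up to factors $1+o(1)$. Across this interval, $R_1\rho$ increases by at least $c\sqrt{\log L}$. Using $\rho$ as the variable of integration, its contribution is
$$(1+o(1))\sqrt{\frac{L_1}{2\pi e\,\rho_1(\theta^*)\nu}}\;\frac{e^{-R_1\rho_1(\theta^*)}}{R_1\ell_1(\theta^*)}=(1+o(1))\,\frac{\log L_1}{2R_1\rho_1(\theta^*)}=1+o(1).$$
The rest of $\Theta_1$ contributes at most
$$C\sqrt L\,\mu(\Theta_1)\,e^{-R_1\rho_1(\theta^*)-c\sqrt{\log L}}\le C\lambda(\log L)\,e^{-c\sqrt{\log L}}=o(1).$$
So $W_i(R_i)=1+o(1)$ for both $i$. Part 3.) with $r\equiv R_i$ gives the lower bound. As $W_i$ is decreasing in $r$, parts 1.) and 2.) with $r\equiv\max(R_1,R_2)$ give the upper bound.

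5.) Constants may now depend on $p_1,p_2$. Put $\bar n=L_j/\rho_j$ on $\Theta_j$, which defines a continuous function on $[0,1]$. Since $\varepsilon_i\asymp(\log L)/L$, (0.4) shows that $\varepsilon_i\bar n$ is a profile. By the definition of $\varepsilon_i$, $W_i(\varepsilon_i\bar n)=1$. Lemma 4(d) gives $n^*\asymp L$ and $\varepsilon_i\bar n=\varepsilon_in^*+o(1)$ uniformly. The formula for the ratio now follows from parts 1.)–3.), exactly as in 4.).

Let $N^0$ be the stopping time of the test in [1]. Its estimator $(X_n+\frac12)/(n+1)$ is the posterior mean for $f=1/(\pi\sqrt v)$, so its numerator $\pi_n$ is the $f$-mixture of the likelihoods. This test can therefore reject $H_i$ only when $\log\int e^{Z^i_n(u)}f(u)\,\mathrm du\ge L_i$.

By Lemma 2 there is a regular $\theta\in[\theta^*,\theta^*+d/\log L]$. Apply Lemma 5 to this $\theta$ and $f$, with $\tau=\tau(L_1-1)$. The test cannot reject $H_1$ before $\tau$. On $G$ it cannot reject $H_2$ before $\tau$ either, since by (0.13), for $n\le\tau$,
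$$\log\int e^{Z^2_n(u)}f(u)\,\mathrm du=Z^2_n(\theta)+S_n-Z_n\le L_2-\sqrt L+L^{1/5}<L_2 .$$
Lemma 5 thus gives $\rho\,\mathbf E_\theta[N^0]\ge L_1+\frac12\log L-C$. On the other hand, $\rho\,n^*(\theta)\le L_1+C$ and $\rho=\rho_1(\theta^*)+O(1/\log L)$. The excess at $\theta$ is therefore at least $\frac{\log L}{2\rho_1(\theta^*)}-C$. The argument for $i=2$ is symmetric, and comparison with 4.) proves the last claim. $\square$
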